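# Deciding the Learnability of Unbounded Unions of Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the unions of arbitrarily many regular pattern languages, with patterns taken from a given class, can be learned from positive data, and whether this can be decided. For classes of string patterns closed under factors, we give a necessary and sufficient condition. In particular, if constant segments are restricted to a factor-closed dictionary, learning fails exactly when the dictionary contains all the factors and all the minimal absent words of some infinite word. This yields learnable classes, such as the patterns with square-free segments, for which both compactness and finite elasticity of the unions fail. For classes given by finite automata, we prove that learnability is decidable for all classes of tree patterns, decidable for factor-closed classes of string patterns, and undecidable for general classes of string patterns.

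## 1 Introduction

This paper gives exact conditions, and decision procedures, for the learnability of unbounded unions of pattern languages from positive data.

We use identification in the limit (Gold, 1967). A learner reads the elements of a target language one at a time, and its conjectures must settle on a correct description. When the data come from an unknown number of sources, each described by a language in a class $\mathcal C$, the target belongs to the class $\mathcal C^*$ of all finite unions of members of $\mathcal C$.

Unions of a bounded number of pattern languages are learnable (Wright, 1989). Without a bound the patterns must be restricted, and two kinds of restriction are known to work. Shinohara and Arimura (2000) used well-quasi-orders to treat regular patterns with constant segments of bounded length. Okayama, Yoshinaka, Otaki, and Yamamoto (2014), extending Ouchi and Yamamoto (2010), used refinement operators together with compactness with respect to containment. They proposed finding further learnable classes of unions, both of formal languages and of logic programs. Both approaches give sufficient conditions. The next example shows how fine the actual boundary is.

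**Example 1.** For a set $W$ of words, consider the regular patterns whose constant segments belong to $W$.

Let $\Sigma=\{a,b\}$ and $W=a^+\cup\{b\}$. The words containing $b$ form a union of four pattern languages. Adding $\{a\},\{aa\},\dots$ one by one gives a strictly increasing chain with union $\Sigma^+$. Hence the unbounded unions are not learnable.

Now let $W$ be the much larger set of cube-free words. Example 21 will show that the unbounded unions are learnable over two letters and not learnable over three.

Our results are as follows.

- For every class with finite thickness, failure of Angluin's tell-tale condition for $\mathcal C^*$ is witnessed by a single member of $\mathcal C$ and a size bound (Theorem 8). As a consequence, learnability is decidable for every finite-state class of regular tree patterns. This covers logic programs with any number of unit clauses, when the clauses have no repeated variables and obey a finite-state restriction.
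- For factor-closed classes of regular string patterns, learnability is determined by the one target $\Sigma^+$, and is equivalent to a condition on infinite words (Theorems 13 and 14).
- If such a class is finite-state, only periodic infinite words matter, so learnability is decidable. Without closure under factors it is undecidable (Theorem 20).

Section 2 fixes the definitions. Section 3 contains the proofs and a comparison with earlier conditions. Section 4 lists what remains open.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. A set of nonempty words is *factorial* if it contains all nonempty factors of its members. A set of words or trees is *recognizable* if a finite automaton accepts it.

For an infinite word $\xi$, let $F(\xi)$ be its set of finite factors, including the empty word. A *minimal absent word* of $\xi$ is a word outside $F(\xi)$ whose proper factors all lie in $F(\xi)$. The word $\xi$ is *uniformly recurrent* if each of its factors occurs in all its sufficiently long factors. Every infinite factorial set contains all the nonempty factors of some uniformly recurrent word (Lothaire, 2002). We write $z^\omega$ for $zzz\cdots$.

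### Identification from Positive Data

A *concept class* $(\mathcal C,\mathcal H,L(\cdot))$ consists of a recursively enumerable hypothesis space $\mathcal H$ and the class $\mathcal C$ of nonempty, uniformly decidable languages $L(h)$, $h\in\mathcal H$. For a set $H$ of hypotheses, put $L(H)=\bigcup_{h\in H}L(h)$. The class $\mathcal C^*$ of *unbounded unions* has the nonempty finite subsets of $\mathcal H$ as its hypotheses.

A class is *identifiable* if some algorithm, on every enumeration of every member $U$, outputs a sequence of hypotheses that converges to a hypothesis for $U$.

A finite set $T\subseteq U$ is a *tell-tale* of $U$ in a class if no member $V$ satisfies $T\subseteq V\subsetneq U$. It is a *characteristic set* if every member that contains $T$ contains $U$. A characteristic set is a tell-tale.

**Theorem 2** (Angluin 1980)**.** A concept class is identifiable if and only if some procedure, given a hypothesis, enumerates a tell-tale of its language.

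From now on, tell-tales and characteristic sets are taken in the class of unbounded unions. A class has *finite thickness* if each object belongs to only finitely many of its languages.

### Regular Patterns

In a regular pattern no variable is repeated, so we write every variable as $\diamond$.

**Definition 3.** A *regular string pattern* is a nonempty word $p$ over $\Sigma\cup\{\diamond\}$. Its language $L(p)$ consists of the words obtained by replacing the occurrences of $\diamond$, independently, by nonempty words. The maximal nonempty blocks of letters of $\Sigma$ in $p$ are its *segments*.

A *regular tree pattern* is a term over a finite signature with at least one constant, in which leaves may also be labelled $\diamond$. Its language is obtained by replacing these leaves, independently, by ground terms.

We say that $p$ *matches* $t$ if $t\in L(p)$. For a set $P$ of patterns of either kind, let $\mathcal C_P=\{L(p)\mid p\in P\}$.

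Only finitely many patterns match a given object, and they can be listed. Thus $\mathcal C_P$ has finite thickness. Each $L(p)$ is effectively recognizable, so inclusion between finite unions is decidable.

**Lemma 4.** Let $P$ be decidable. Then $\mathcal C_P^*$ is identifiable if and only if each of its members has a tell-tale.

*Proof.* A nonempty finite set $T\subseteq U$ is a tell-tale of $U$ exactly when every choice of patterns $q_t\in P$ with $t\in L(q_t)\subseteq U$, for $t\in T$, satisfies $\bigcup_tL(q_t)=U$. This is decidable. So a tell-tale can be found by search whenever one exists, and Theorem 2 applies. □

We use the quasi-order associated with a set system, as in Akama (2011).

**Definition 5.** Write $s\preceq_P w$ if every pattern of $P$ that matches $s$ also matches $w$. A *basis* of $p\in P$ is a finite set $S\subseteq L(p)$ such that each $w\in L(p)$ satisfies $s\preceq_Pw$ for some $s\in S$.

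**Lemma 6.** If $P$ is decidable and each of its patterns has a basis, then $\mathcal C_P^*$ is identifiable.

*Proof.* A union that contains a basis of $p$ contains $L(p)$. Hence the bases of the patterns in a finite set $H$ together form a characteristic set of $L(H)$. Apply Lemma 4. □

## 3 Characterizing and Deciding the Learnability of Unbounded Unions

### A Condition on the Component Languages

The tell-tale condition for $\mathcal C^*$ quantifies over finite sets of languages. We replace it by a condition in which each finite set can be enlarged freely, and can therefore be replaced by a size bound.

**Definition 7.** For $A\in\mathcal C$, a finite family $\mathcal B\subseteq\mathcal C$ and an object $x$, let
$$N(A,\mathcal B,x)=A\cup\bigcup\{B\in\mathcal B\mid x\notin B\}.$$
The pair $(A,\mathcal B)$ is an *obstruction* if, for every finite $T\subseteq A$, there is $x\in A$ such that
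$$\forall t\in T\ \exists C\in\mathcal C\ \big[\,t\in C\subseteq N(A,\mathcal B,x)\setminus\{x\}\,\big].$$

An obstruction remains an obstruction when $\mathcal B$ is enlarged.

**Theorem 8.** Let $\mathcal C$ have finite thickness. Every member of $\mathcal C^*$ has a tell-tale if and only if $\mathcal C$ has no obstruction.

*Proof.* Let $(A,\mathcal B)$ be an obstruction. Take nonempty finite sets $T_1\subseteq T_2\subseteq\cdots$ with union $A$, and corresponding objects $x_1,x_2,\dots$. After passing to a subsequence, the family $\mathcal B_0=\{B\in\mathcal B\mid x_i\notin B\}$ does not depend on $i$. Put $U=A\cup\bigcup\mathcal B_0$.

Any finite $T\subseteq U$ satisfies $T\cap A\subseteq T_i$ for some $i$. The languages chosen for the elements of $T_i$, together with $\mathcal B_0$, have a union $V$ with $T\subseteq V\subseteq U\setminus\{x_i\}$. So $U$ has no tell-tale.

Conversely, suppose that $U=A_1\cup\dots\cup A_m$ has no tell-tale, where $A_i\in\mathcal C$. Write $U=\{t_1,t_2,\dots\}$. Consider the sequences $(C_1,\dots,C_n)$ in $\mathcal C$ with $t_i\in C_i\subseteq U$ and $C_1\cup\dots\cup C_n\ne U$. They exist for every $n$, and they form a finitely branching tree. By König's lemma there is a family $\mathcal J\subseteq\mathcal C$ of subsets of $U$ that covers $U$ and has no finite subcover.

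Let $j$ be least such that $\mathcal J\cup\{A_1,\dots,A_j\}$ has a finite subcover, and put $\mathcal J'=\mathcal J\cup\{A_1,\dots,A_{j-1}\}$. Then $U=A_j\cup\bigcup\mathcal B$ for some finite $\mathcal B\subseteq\mathcal J'$.

Given a finite $T\subseteq A_j$, choose for each $t\in T$ a set $C_t\in\mathcal J$ containing $t$. Since $\mathcal J'$ has no finite subcover, some $x\in U$ lies in no $C_t$ and in no member of $\mathcal B$. Then $x\in A_j$ and $N(A_j,\mathcal B,x)=U$. Thus $(A_j,\mathcal B)$ is an obstruction. □

### Unions of Tree Pattern Languages

Jain, Luo, and Stephan (2012) treated the tell-tales of automatic classes by logical definability. Theorem 8 makes that method available for unbounded unions.

**Lemma 9.** Given a finite tree automaton for a set $P$ of regular tree patterns, one can decide whether $\mathcal C_P^*$ is identifiable.

*Proof.* Let $k\ge2$ bound the arities. Represent a term or a pattern by a tuple of finite subsets of $\{1,\dots,k\}^*$, one for each label. The weak monadic second-order theory of $k$ successors is decidable, and it defines every recognizable set effectively (Thatcher and Wright, 1968). So "$p\in P$" and "$t$ is a ground term" are definable. So is "$t\in L(p)$", which says that every node of $p$ not labelled $\diamond$ has the same label in the ground term $t$.

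For finite sets $D,E$ of nodes, let $\mathcal B_D$ consist of the languages $L(r)$ with $r\in P$ and all nodes of $r$ in $D$. Let $T_E$ be the set of ground terms with all nodes in $E$. These sets are finite. Every finite subfamily of $\mathcal C_P$ lies in some $\mathcal B_D$, and every finite set of terms lies in some $T_E$. Hence an obstruction exists if and only if
$$\exists p\in P\ \exists D\ \forall E\ \exists x\in L(p)\ \forall t\in L(p)\cap T_E\ \exists q\in P\ \big[\,t\in L(q)\subseteq N(L(p),\mathcal B_D,x)\setminus\{x\}\,\big].$$
Here "$y\in N(L(p),\mathcal B_D,x)$" says that $p$ matches $y$, or that some $r\in P$ with nodes in $D$ matches $y$ but not $x$. The display is therefore a sentence of the theory. Lemma 4 and Theorem 8 finish the proof. □

For restrictions on the placement of constants there is an explicit answer. A *position* is a finite sequence of pairs $(f,i)$, where $f$ is a function symbol and $i$ is one of its argument places. It records a path from the root.

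**Proposition 10.** Let $Z$ be a decidable set of positions, and let $P$ consist of the regular tree patterns in which constants occur only at positions in $Z$. Then $\mathcal C_P^*$ is identifiable if and only if every infinite sequence of pairs $(f,i)$ has infinitely many prefixes outside $Z$.

*Proof.* Assume the condition, and let $p\in P$ have depth $d$. Given $w\in L(p)$, consider its positions that are longer than $d$ and outside $Z$. Replace the subterm at each minimal such position by a fixed constant, obtaining $s\in L(p)$. A pattern of $P$ matching $s$ has a variable at or above each altered position, so $s\preceq_Pw$. By König's lemma, the terms $s$ that arise have bounded depth. They form a basis of $p$, and Lemma 6 applies.

Conversely, suppose that all prefixes of length at least $d$ of an infinite sequence $\pi$ lie in $Z$. Let $p$ specify the first $d$ steps of $\pi$ and have variables elsewhere. A term $t\in L(p)$ follows $\pi$ for some $n\ge d$ steps and then carries a symbol different from the next symbol of $\pi$. Let $q_t$ specify just these $n$ steps and that symbol. Then $q_t\in P$ and $t\in L(q_t)\subseteq L(p)$. Any finite set of these patterns misses the terms that follow $\pi$ sufficiently far. So $L(p)$ has no tell-tale. □

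The case $Z=\emptyset$ is the constant-free class of Ouchi and Yamamoto (2010).

### Unions of String Pattern Languages

In this subsection $P$ is a factorial set of regular string patterns. If $\diamond\notin P$, all unions are finite and the class is identifiable. So we assume $\diamond\in P$.

**Definition 11.** A word $t\in\Sigma^+$ *imitates* an infinite word $\xi$ if $t\notin P$ and every segment of every pattern of $P$ that matches $t$ belongs to $F(\xi)$.

**Lemma 12.** If $s\preceq_Pw$, then $usv\preceq_Puwv$ for all $u,v\in\Sigma^*$.

*Proof.* A match of $q\in P$ to $usv$ assigns an interval of the word to each symbol of $q$. Let $q'$ be the factor of $q$ formed by the symbols whose intervals meet $s$. Cutting their intervals down to $s$ shows that $q'$ matches $s$. Since $q'\in P$, it also matches $w$.

Only the first and last symbols of $q'$ can have lost letters in the cutting, and a symbol that lost letters is a variable. Restoring those letters gives a match of $q$ to $uwv$. □

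**Theorem 13.** Let $P$ be decidable and factorial, with $\diamond\in P$. The following are equivalent.

[E-1] $\mathcal C_P^*$ is identifiable.

[E-2] $\Sigma^+$ has a tell-tale.

[E-3] Every infinite word over $\Sigma$ is imitated by some finite word.

[E-4] There is $\ell$ such that every word $w$ of length $\ell$ satisfies $s\preceq_Pw$ for some shorter nonempty word $s$.

Under [E-4], substituting nonempty words shorter than $\ell$ for the variables of $p\in P$, in all possible ways, gives a basis of $p$.

*Proof.* **[E-1]⇒[E-2]** This follows from Theorem 2, since $\Sigma^+=L(\diamond)$.

**[E-2]⇒[E-3]** Suppose that no word imitates $\xi$, and let $T\subseteq\Sigma^+$ be finite and nonempty. Each $t\in T$ is matched by some $q_t\in P$ that either equals $t$ or has a segment outside $F(\xi)$. None of these patterns matches a prefix of $\xi$ longer than all words of $T$. So $T$ is not a tell-tale of $\Sigma^+$.

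**[E-3]⇒[E-4]** Call $w$ *irreducible* if no shorter nonempty $s$ satisfies $s\preceq_Pw$. By Lemma 12 the irreducible words form a factorial set. If [E-4] fails, this set is infinite. It then contains the nonempty factors of a uniformly recurrent word $\xi$.

Let $t$ imitate $\xi$, and put $k=|t|$. Let $u$ be the longest prefix of $t$ in $F(\xi)$, and $v$ the longest such suffix. Let $y\in F(\xi)$ contain every factor of $\xi$ of length at most $k$. By recurrence, $\xi$ has a factor
$$w=u\,d_0\,y\,d_1\,y\cdots y\,d_k\,v\qquad\text{with all }|d_i|>k .$$

A pattern $q\in P$ matching $t$ has length at most $k$, and it contains a variable because $t\notin P$. Write $q=s_0\diamond^{n_1}s_1\cdots\diamond^{n_j}s_j$, where the $s_i$ are its segments, except that $s_0$ and $s_j$ may be empty. All $s_i$ lie in $F(\xi)$. So $s_0$ is a prefix of $u$, $s_j$ is a suffix of $v$, and each other $s_i$ occurs in the $i$th copy of $y$. The gaps between these occurrences are longer than $k$, so $q$ matches $w$.

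Thus $t\preceq_Pw$ and $|t|<|w|$, contrary to the irreducibility of $w$.

**[E-4]⇒[E-1]** By Lemma 12 and induction on length, every nonempty word is $\preceq_P$-above a nonempty word shorter than $\ell$. Apply this, again with Lemma 12, to the value of each variable of $p$ in turn. This proves the statement about bases, and Lemma 6 gives [E-1]. □

For $W\subseteq\Sigma^+$, let $P_W$ be the set of regular string patterns all of whose segments lie in $W$.

**Theorem 14.** Let $W$ be decidable and factorial. Then $\mathcal C^*_{P_W}$ is identifiable if and only if no infinite word has all its nonempty factors and all its minimal absent words in $W$.

*Proof.* The set $P_W$ is factorial and contains $\diamond$. If $f\in W$ is a factor of $t$, then one of the patterns $f$, $f\diamond$, $\diamond f$, $\diamond f\diamond$ matches $t$. Hence $t$ imitates $\xi$ exactly when $t\notin W$ and every factor of $t$ that lies in $W$ lies in $F(\xi)$.

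It follows that any nonempty factor or minimal absent word of $\xi$ that is outside $W$ imitates $\xi$.

If there is no such word, then every $t\in\Sigma^+\setminus W$ lies outside $F(\xi)$, and so contains a minimal absent word. That word is in $W$ and not in $F(\xi)$, so $t$ does not imitate $\xi$. Now apply Theorem 13. □

### Reduction to Periodic Words

Condition [E-4] gives a finite certificate of learnability. For recognizable $P$ we now find a finite certificate of non-learnability, by showing that a failure of [E-3] always occurs at a periodic word.

In the next three lemmas, $\xi$ is uniformly recurrent and $F=F(\xi)$. The counting argument in the first is that of Bressaud and Quas (2007).

**Lemma 15.** For every $c\ge1$ there are $n\ge1$ and $z\in\Sigma^+$ with the following properties.

[Z-1] Every factor of $z^\omega$ of length at most $n+c+1$ lies in $F$.

[Z-2] If a word is longer than $n$ and all its factors of length $n+1$ occur in $z^\omega$, then the word itself occurs in $z^\omega$.

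*Proof.* Let $G_n$ be the directed graph with vertex set $F\cap\Sigma^n$ in which each word of $F\cap\Sigma^{n+1}$ is an edge from its prefix to its suffix. Closed walks of length $l$ correspond to words $z$ of length $l$ such that all factors of $z^\omega$ of length $n+1$ lie in $F$. Let $\gamma(n)$ be the least positive length of a closed walk. It exists because $\xi$ traces an infinite walk.

We first show that $\gamma(n)=2^{o(n)}$. The function $\kappa(n)=|F\cap\Sigma^n|$ is submultiplicative, so $\kappa(n)^{1/n}$ converges to its infimum $\lambda\ge1$.

Suppose that $\gamma(n)>2kn$. Cut each word of $F\cap\Sigma^{kn}$ into $k$ blocks of length $n$. From each block to any later block there is a walk of positive length less than $kn$. So the blocks of one word are distinct, and no two words contain the same two blocks in opposite orders. A word is therefore determined by its set of blocks, and
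$$\lambda^{kn}\le\kappa(kn)\le\binom{\kappa(n)}{k}\le\Big(\frac{3\kappa(n)}{k}\Big)^k .$$
Thus $k\le3\kappa(n)/\lambda^n$. It follows that $\gamma(n)\le2n\,(1+3\kappa(n)/\lambda^n)=2^{o(n)}$.

Consequently $\gamma(n+c)<2\gamma(n)$ for some $n\ge1$. Let $z$ correspond to a shortest closed walk in $G_{n+c}$. Then [Z-1] holds. In $G_n$, the word $z$ gives a closed walk shorter than $2\gamma(n)$. This walk cannot split into two closed walks, so it is a simple cycle. Hence each factor of $z^\omega$ of length $n$ is always followed by the same letter, which gives [Z-2]. □

The next two lemmas are finite versions of Almeida's theorem that, for a minimal subshift, a profinite word whose finite factors lie in $F$ is a limit of words of $F$ (see Almeida and Costa, 2016, Theorem 3.1). We need control at both ends of the words, so we give direct proofs.

**Lemma 16.** Let $\varphi:\Sigma^*\to M$ be a morphism into a finite monoid. There is $c\ge1$ with the following property. If $xg,gy\in F$ and $|g|\ge c$, then some word $d$ satisfies
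$$xgdgy\in F,\qquad\varphi(gdg_1)=\varphi(g_1),\qquad\varphi(g_2dg)=\varphi(g_2),$$
where $g_1$ and $g_2$ are the prefix and the suffix of $g$ of length $c$.

*Proof.* For $uv\in F$, let
$$K(u,v)=\{\varphi(vdu)\mid uvduv\in F\}.$$
This set is nonempty by recurrence. Say that $(u',v')$ *extends* $(u,v)$ if $u'v'\in F$, $u'$ ends with $u$, and $v'$ begins with $v$. In that case $K(u',v')\subseteq K(u,v)$. Fix $(u,v)$ for which $K=K(u,v)$ has the least size. Then every extension has the same set $K$.

We claim that $K$ is a group. Let $s=\varphi(vdu)$ with $uvduv\in F$, and let $s'\in K$. Using the extension $(u,vduv)$, write
$$s'=\varphi(vduv\,d'u)\qquad\text{with }uvduv\,d'\,uvduv\in F.$$
This last word shows that $s's\in K$, and that $s'=s\,\varphi(vd'u)\in sK$. The extension $(uvdu,v)$ similarly gives $s'\in Ks$. So $K$ is a semigroup with $sK=K=Ks$ for all $s\in K$, which proves the claim.

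Let $e=\varphi(vd_0u)$ be the identity of $K$, where $uvd_0uv\in F$. Choose $f\in F$ whose ideal $M\varphi(f)M$ has the least size. Choose $c\ge1$ so that every word of $F$ of length $c$ contains both $uvd_0uv$ and $f$.

Now let $x,g,y$ be given. Write $g=g'g''$, where $g'$ ends with $u$ and $g''$ begins with $vd_0uv$. Then $e\,\varphi(g'')=\varphi(g'')$.

By recurrence, $xgd_1gy\in F$ for some $d_1$, and $s=\varphi(g''d_1g')$ belongs to $K$. The pair $(xg',\,g''d_1gy)$ extends $(u,v)$. So there is $d_2$ with
$$xgd_1gy\,d_2\,xgd_1gy\in F,\qquad\varphi(g''d_1gy\,d_2\,xg')=s^{-1}.$$
Put $d=d_1gyd_2xgd_1$. Then $xgdgy\in F$ and $\varphi(g''dg')=s^{-1}s=e$. Hence $\varphi(gdg)=\varphi(g)$.

Finally, $g$, $g_1$ and $g_2$ all contain $f$, so their images generate the same two-sided ideal. Finite monoids are stable: if $MaM=MbM$, then $a\in Mb$ implies $b\in Ma$, and $a\in bM$ implies $b\in aM$. Therefore $\varphi(g_1)=\varphi(g)m_1$ and $\varphi(g_2)=m_2\varphi(g)$ for some $m_1,m_2\in M$. Multiplying $\varphi(gdg)=\varphi(g)$ by $m_1$ on the right, or by $m_2$ on the left, gives the two equations. □

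Fix $n\ge1$. For words longer than $n$, write $r\approx r'$ if
$$r=ur_1=r_2v,\qquad r'=ur_1'=r_2'v$$
with $|u|=|v|=n$, $\varphi(r_1)=\varphi(r_1')$ and $\varphi(r_2)=\varphi(r_2')$. This is an equivalence relation, and appending a letter to both words preserves it.

**Lemma 17.** Let $c$ be as in Lemma 16. If $|r|>n$ and all factors of $r$ of length at most $n+c+1$ lie in $F$, then $r\approx r'$ for some $r'\in F$.

*Proof.* If $|r|\le n+c+1$, take $r'=r$. For longer words we use induction, with the additional requirement that $r$ and $r'$ end in the same $n+c$ letters.

To pass from $r$ to $ra$, write $r'=xg$ with $|g|=n+c$. The word $ga$ is a suffix of $ra$, so it lies in $F$. Lemma 16 gives $xgdga\in F$.

After its first $n$ letters are deleted, $xg$ still ends with $g_2$. After its last $n$ letters are deleted, $ga$ still begins with $g_1$. So the equations of Lemma 16 give $xgdga\approx xga\approx ra$. Both $xgdga$ and $ra$ end with $ga$. □

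**Lemma 18.** Let $P$ be recognizable. If every periodic word $z^\omega$ is imitated, then every infinite word is imitated.

*Proof.* A word that imitates $\xi$ also imitates every $\xi'$ with $F(\xi)\subseteq F(\xi')$. So it is enough to treat a uniformly recurrent $\xi$. Put $F=F(\xi)$.

**Exposed occurrences.** Call the occurrence of a nonempty word $f$ in $t=xfy$ *exposed* if
$$q_1fq_2\in P,\qquad x\in L(q_1),\qquad y\in L(q_2)$$
for some patterns $q_1,q_2$. Here we allow the empty pattern, which matches only the empty word. Every nonempty part of an exposed occurrence is exposed. A word $t$ imitates an infinite word $\eta$ exactly when $t\notin P$ and every word with an exposed occurrence in $t$ lies in $F(\eta)$.

Take a deterministic automaton for $P$. For each state $\sigma$, let $X_\sigma$ be the set of words matched by a pattern leading from the initial state to $\sigma$. Let $Y_\sigma$ be the set of words matched by a pattern leading from $\sigma$ to a final state. These sets are recognizable, being images of recognizable sets under the substitution $\diamond\mapsto\Sigma^+$.

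Let $\varphi$ be a morphism into a finite monoid that recognizes $P\cap\Sigma^+$ and all the sets $X_\sigma$ and $Y_\sigma$. Call $(\varphi(x),f,\varphi(y))$ the *profile* of the occurrence of $f$ in $xfy$. The profile determines whether the occurrence, or any given part of it, is exposed.

Take $c$ from Lemma 16, and then $n$ and $z$ from Lemma 15. Let $t$ imitate $z^\omega$. If $|t|\le n$, then $t$ imitates $\xi$ by [Z-1]. So assume $|t|>n$.

**Replacing runs.** A *window* is an occurrence of a factor of length $n+1$. Call a window of $t$ a *break* if its word does not occur in $z^\omega$. A *run* is the factor spanned by a maximal sequence of consecutive windows that are not breaks. By [Z-2], [Z-1] and Lemma 17, each run $r$ satisfies $r\approx r'$ for some $r'\in F$.

Replace $t=xry$ by $xr'y$. Let $u$ and $v$ be the common prefix and suffix of length $n$ of $r$ and $r'$. In either word, a window not inside the middle factor lies in the prefix $xu$ or in the suffix $vy$. So the sequence of windows changes only in that the windows of $r$ give way to those of $r'$. By the definition of $\approx$, all other windows keep their profiles, and the whole word keeps its image under $\varphi$.

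Do this for each run of $t$ in turn, and call the result $t'$. Since $\varphi(t')=\varphi(t)$, we have $t'\notin P$. The windows of $t'$ are of two kinds:

- the breaks inherited from $t$, with their original profiles;
- stretches of consecutive windows, each spanning a word of $F$, with an inherited break between any two stretches.

**The word $t'$ imitates $\xi$.** Consider an exposed occurrence of $f$ in $t'$.

If $|f|\le n+1$, it lies inside a window. If that window belongs to a stretch, then $f\in F$. If it is an inherited break, then the corresponding occurrence in $t$ is exposed. So $f$ occurs in $z^\omega$, and $f\in F$ by [Z-1].

If $|f|>n+1$, the occurrence contains no inherited break, since such a break would be exposed in $t$ although it does not occur in $z^\omega$. So all its windows belong to one stretch, and again $f\in F$. □

### Classes That Are Not Factorial

We use the undecidability of universality for rational relations (Fischer and Rosenberg, 1968; Berstel, 1979) in the following form. Let $\Delta_1,\Delta_2$ be disjoint two-letter alphabets with union $\Delta$. Write $\alpha\sim\beta$ if the words $\alpha,\beta\in\Delta^+$ have the same projection to $\Delta_1$ and the same projection to $\Delta_2$. Given a recognizable set $R\subseteq\Delta^+$, it is undecidable whether $R$ meets every $\sim$-class.

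**Lemma 19.** From $R$ one can compute a recognizable set $P$ of regular string patterns over seven letters such that $\mathcal C_P^*$ is identifiable if and only if $R$ meets every $\sim$-class.

*Proof.* Let $\Sigma=\Delta\cup\{\#,0,1\}$. For $\alpha=a_1\cdots a_n\in\Delta^+$ and $k\ge1$, define the *code*
$$[\alpha,k]=\#\,0a_1\,0a_2\cdots0a_n\,1^k.$$
A word is a code exactly when it begins with $\#$, ends with $1$, and has all its factors of length two in $\{\#0,11\}\cup0\Delta\cup\Delta0\cup\Delta1$. So the nonempty words that are not codes form $L(Q)$ for a finite set $Q$ of patterns with segments of length at most two.

For $u=u_1\cdots u_m$ in $\Delta_1^+\cup\Delta_2^+\cup0^+$, let $p_u=\diamond u_1\diamond\cdots\diamond u_m\diamond$. This pattern matches a code exactly when $u$ is a subsequence of that code. Put
$$P_0=Q\cup\{p_u\mid u\in\Delta_1^+\cup\Delta_2^+\cup0^+\},\qquad P_1=\{[\alpha,k]\mid\alpha\in\Delta^+\setminus R,\ k\ge1\},$$
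and $P=P_0\cup P_1$. Which patterns of $P_0$ match $[\alpha,k]$ depends only on the $\sim$-class of $\alpha$.

Suppose that $R$ meets every class. We have $P_0\subseteq P_W$ for the finite set $W=\Sigma\cup\Sigma^2$. By Theorems 14 and 13, each $p\in P_0$ has a basis with respect to $P_W$, and hence with respect to $P_0$. Replace each element $[\alpha,k]\in P_1$ of this basis by some $[\beta,k]$ with $\beta\in R$ and $\beta\sim\alpha$. No element of the new basis is matched by a pattern of $P_1$, so it is a basis with respect to $P$. The patterns of $P_1$ have singleton languages. By Lemma 6, $\mathcal C_P^*$ is identifiable.

Suppose instead that $R$ misses the class of $\alpha$, and put $n=|\alpha|$. Let $A=L(p_{0^n})$. Let $\mathcal B$ consist of the languages of the patterns in $Q$ and of the patterns $p_u$ with $|u|\le n+1$.

Given a finite $T\subseteq A$, choose $x=[\alpha,k]\in A$ outside $T$. If $t\in T$ lies in a member of $\mathcal B$ that misses $x$, that member serves as $C$ in Definition 7. Otherwise $t$ is a code $[\beta,j]$ with $|\beta|=n$, and the two projections of $\beta$ are subsequences of those of $\alpha$. Comparing lengths gives $\beta\sim\alpha$. So $t\in P_1$, and $C=\{t\}$ serves.

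Hence $(A,\mathcal B)$ is an obstruction, and $\mathcal C_P^*$ is not identifiable. □

We can now state the main theorem.

**Theorem 20** (Main Result)**.** Given a finite automaton for a set $P$ of regular patterns, consider whether $\mathcal C_P^*$ is identifiable from positive data.

1. For tree patterns, this is decidable.
2. For factorial sets of string patterns, it is decidable. If $\diamond\in P$, the class is identifiable exactly when every periodic word is imitated.
3. For arbitrary sets of string patterns, it is undecidable, even over a fixed alphabet of seven letters.

*Proof.* Part 1 is Lemma 9, and part 3 follows from Lemma 19. In part 2 we may assume $\diamond\in P$, and the criterion follows from Theorem 13 and Lemma 18.

For a given $\ell$, condition [E-4] is a finite check. For a given $z$, let $P^z$ be the set of patterns in $P$ that have no variable or have a segment outside $F(z^\omega)$. This set is effectively recognizable, and so is $L(P^z)$. No word imitates $z^\omega$ exactly when $L(P^z)=\Sigma^+$, which can be tested.

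Run the two tests alternately, over all $\ell$ and all $z$. The first succeeds for some $\ell$ exactly when the class is identifiable. The second succeeds for some $z$ exactly when it is not. So the search halts with the correct answer. □

### Comparison with Earlier Learnability Conditions

A finite dictionary satisfies the condition of Theorem 14. This is the learnability theorem of Shinohara and Arimura (2000), obtained here without Higman's lemma. Their method establishes *finite elasticity* of $\mathcal C^*$, a property that rules out infinite ascending chains. It was developed further by de Brecht and Yamamoto (2010), who bounded the number of mind changes, and by Akama (2011), who studied which classes have finitely elastic unions.

Okayama et al. (2014) require *compactness*: a language contained in a finite union must be contained in one of its components.

If $W$ is infinite and contains $\Sigma$, both properties fail for $P_W$. The nonempty finite subsets of $W$ give an infinite ascending chain of unions, and $L(\diamond)=L(\diamond\diamond)\cup\bigcup_{a\in\Sigma}L(a)$ violates compactness. The following examples are of this kind.

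**Example 21.** Let $|\Sigma|\ge2$ and $k\ge2$. Let $W$ consist of the nonempty words with no factor $u^k$, $u\in\Sigma^+$. Then $\mathcal C_{P_W}^*$ is identifiable if and only if $k=2$, or $k=3$ and $|\Sigma|=2$.

In those two cases, an infinite word with all its nonempty factors in $W$ contains $a^{k-1}$ for some letter $a$. Then $a^k$ is a minimal absent word outside $W$.

In all other cases, Thue's theorems give an infinite word $\xi$ without $(k-1)$th powers (Lothaire, 2002). A $k$th power has a $(k-1)$th power as a proper factor. So all nonempty factors and all minimal absent words of $\xi$ lie in $W$. Every periodic word $z^\omega$ is nevertheless imitated by $z^k$, so Lemma 18 needs its assumption that $P$ is recognizable.

**Example 22.** Let $a,b\in\Sigma$ be distinct and $r\ge1$. Let $W_r$ be the set of nonempty factors of words in $(a^rb(\Sigma^rb)^r)^+$. An infinite word with all its nonempty factors in $W_r$ has the minimal absent word $a^{r+1}\notin W_r$. So the unbounded unions are identifiable.

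The dictionary $W_r$ has at least $|\Sigma|^{jr^2}$ words of length $j(r+1)^2$. Its exponential growth rate therefore tends to $|\Sigma|$ as $r$ grows. In contrast, the dictionary $\Sigma\cup a^+$, with a single word of each length above one, gives a class that is not identifiable.

## 4 Concluding Remarks

We have characterized the learnable unbounded unions for decidable factorial classes of regular string patterns. For finite-state classes, learnability can be decided for tree patterns and for factorial sets of string patterns, and it cannot be decided for string patterns in general.

Two questions remain. Our algorithm for string patterns is a terminating search, and the proof gives no bound on its running time. Its complexity is open. Also, the decision procedures concern patterns without repeated variables. Theorem 8 applies to arbitrary unit clauses, since their languages have finite thickness, but repeated variables take the criterion outside the logic used in Lemma 9.
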